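\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\opt}{opt}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\cand}{\mathsf{cand}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\adm}{\mathsf{adm}}

\title{On the inapproximability of optimal targeting\\ in majority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Como, Durand, and Fagnani proved that it is NP-hard to find a smallest set of players whose control drives the majority game to its greatest Nash equilibrium. We prove strong inapproximability versions of their theorem. Unless NP has quasi-polynomial time algorithms, the optimum of the majority game on a simple graph with $n$ nodes cannot be approximated in polynomial time within a factor $n/2^{(\log n)^{1/2+\eps}}$, for any $\eps>0$. If 3-SAT cannot be solved in time $2^{O(m^\delta)}$ for some $\delta>0$, then no polynomial-time algorithm can guarantee a control set of size $n/(\log n)^{C}$ even when one of size $n^{\eps}$ exists, where $C$ depends on $\eps$ and $\delta$. On regular graphs of unrestricted degree $\Delta$, approximation within $n^{1/3-\eps}$, or within $\Delta^{1-\eps}$, is NP-hard.
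\end{abstract}

\section{Introduction}

Suppose that a few well chosen players can tip a coordination game from the all-$0$ to the all-$1$ equilibrium. How many players must be targeted by a planner who has only polynomial time to choose them? Como, Durand, and Fagnani \cite{CDF} call a set of players that achieves this transition a \emph{sufficient control set}. They show that deciding whether a super-modular game has one of a given size is NP-complete \cite[Theorem 1]{CDF}. Their hard instances are majority games on simple graphs, and their reduction distinguishes an optimum of $s$ from an optimum of at least $s+1$. This paper shows that, for the same class of games, the gap can be made almost as large as the number $n$ of players.

For threshold dynamics the problem is also known as target set selection, a minimization counterpart of the problem in \cite{KKT}. Chen \cite{Chen} ruled out approximation within $2^{(\log n)^{1-\eps}}$, also for majority thresholds, unless NP has quasi-polynomial time algorithms. Charikar, Naamad, and Wirth \cite{CNW} obtained the factor $n^{1/2-\eps}$ for general thresholds, under an average-case conjecture on planted dense subgraphs. These are the strongest published lower bounds that we know of; see \cite{CMV} for the related problem on monotone circuits. On the positive side, Feige and Kogan \cite{FK} find in polynomial time a sufficient control set of size $\tilde O(\Delta\cdot\opt^2)$ for the majority game on a graph of maximum degree $\Delta$, where $\opt$ is the optimal size.

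Our first result, Theorem \ref{theo:main}, is a reduction from 3-SAT with two parameters that control the two sides of the gap. Under Chen's assumption, it rules out approximation within
$$n/2^{(\log n)^{1/2+\eps}}\,,$$
which eventually exceeds $n^{1-\gamma}$ for every fixed $\gamma>0$. If 3-SAT cannot be solved in time $2^{O(m^\delta)}$ for some $\delta>0$, the factor improves to $n/2^{O(\sqrt{\log n\log\log n})}$. Under the latter assumption, games with $\opt\le n^\eps$ also cannot be told apart in polynomial time from games with $\opt\ge n/(\log n)^{C}$, for a suitable constant $C$. This last bound is within a polylogarithmic factor of targeting everybody.

The graphs in this reduction, like those of \cite{Chen}, contain a hub that biases the other players. Our second result, Theorem \ref{theo:regular}, concerns regular graphs, in which all players have the same degree $\Delta$ and the same threshold. When $\Delta$ is unrestricted, approximation within $n^{1/3-\eps}$ or $\Delta^{1-\eps}$ is NP-hard. We know of no earlier polynomial lower bound in this case. Some loss in the exponent is unavoidable, since \cite{FK} yields an $\tilde O(n^{2/3})$-approximation on regular graphs.

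Several ingredients come from earlier work. Dispersers were used to create inapproximability gaps by Umans \cite{Umans}, for circuits that accept a monotone family but may contain negations. Taking a conjunction over hash functions inside a monotone circuit is an idea of Marx \cite{Marx}. We use folded Reed--Solomon codes \cite{GR} and the extractors of \cite{GUV}. Our product construction is a variant of line percolation \cite{BBLN} in which a circuit replaces the threshold on each line. One-way gadgets and the hub are standard devices \cite{Chen}.

Section \ref{sec:model} states the problem and the complexity assumptions. Section \ref{sec:hard} treats general simple graphs, Section \ref{sec:regular} treats regular graphs, and Section \ref{sec:conclusion} lists what remains open.

Logarithms are in base $2$. Graphs are undirected and have no isolated nodes, and $d_v$ is the degree of node $v$. A 3-SAT instance has \emph{size} $m$ if it has $m$ variables and at most $m$ clauses. By adding unused variables, we always assume this form, with $m\ge4$.

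\section{Problem formulation and basic properties}\label{sec:model}

In the \emph{majority game} on a simple graph $\mc G=(\mc V,\mc E)$, every node chooses an action in $\{0,1\}$, and its utility is the number of neighbors choosing the same action. Let the players in a set $\mc S$ be held at $1$ and let all others start at $0$. Then $\mc S$ is a \emph{sufficient control set} if the all-$1$ profile can be reached by unilateral changes that do not decrease the mover's utility. By \cite[Lemma 1]{CDF}, it is enough to consider changes from $0$ to $1$. Such a change is available to $v$ exactly when at least $d_v/2$ of its neighbors play $1$. We will need other thresholds as an intermediate step.

\begin{definition}
A \emph{threshold network} is a simple graph with integer thresholds $1\le t_v\le d_v$. A set of nodes $\mc A$ is \emph{closed} if every $v\notin\mc A$ has fewer than $t_v$ neighbors in $\mc A$. The \emph{closure} $[\mc S]$ is obtained by declaring the nodes of $\mc S$ active and repeatedly activating any node $v$ with at least $t_v$ active neighbors. The set $\mc S$ is \emph{sufficient} if $[\mc S]$ contains all nodes, and $\opt$ denotes the least size of a sufficient set.
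\end{definition}

The closure $[\mc S]$ is closed and is contained in every closed superset of $\mc S$. The majority game is the case $t_v=\lceil d_v/2\rceil$. The next lemma, essentially from \cite{Chen}, reduces general thresholds to this case.

\begin{lemma}\label{lemma:hub}
From a threshold network $\mc H$ with $a$ nodes and $b$ links, one can construct in polynomial time a simple graph $\mc G$ with between $a$ and $a+2b+1$ nodes whose majority game satisfies $\opt(\mc H)\le\opt(\mc G)\le\opt(\mc H)+1$.
\end{lemma}
\begin{proof}
Attach $t_v$ new leaves to each node $v$, and join $v$ to a common new hub by $d_v-t_v$ paths of length two (omit the hub if there is no such path). Now $v$ has degree $2d_v$ and needs $d_v$ active neighbors. Controlling the hub activates the midpoints of all the paths, after which $v$ needs $t_v$ further active neighbors. The leaves follow their parents. This gives the upper bound.

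Conversely, let $\mc S$ be sufficient in $\mc G$. Replace each new leaf in $\mc S$ by its parent, and discard the hub and the midpoints. Let $\mc A$ be the closure in $\mc H$ of the resulting set. Then $\mc A$, its new leaves, the hub, and all midpoints form a closed set of $\mc G$ that contains $\mc S$. Hence $\mc A$ contains all nodes of $\mc H$.
\end{proof}

An algorithm \emph{approximates $\opt$ within} a factor $\rho$ if it returns a sufficient control set of size at most $\rho\cdot\opt$. Guarantees of this kind are only required for sufficiently large instances. Besides $\mathrm{P}\ne\mathrm{NP}$, we use the following assumptions where indicated.

\begin{assumption}\label{ass:qp}
For no constant $a$ can 3-SAT instances of size $m$ be solved in deterministic time $2^{O((\log m)^a)}$.
\end{assumption}

\begin{assumption}\label{ass:sub}
There is $\delta$ in $(0,1)$ such that 3-SAT instances of size $m$ cannot be solved in deterministic time $2^{O(m^\delta)}$.
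\end{assumption}

Assumption \ref{ass:sub} is compatible with algorithms for 3-SAT running in time $2^{o(m)}$. We do not use the Exponential Time Hypothesis.

\section{Complexity of approximating an optimal control set}\label{sec:hard}

Throughout, $I$ is a 3-SAT instance of size $m$, and $\ell$ and $D$ are integers with
\begin{equation}\label{eq:par}
\log m\le\ell\le m\,,\qquad 1\le D\le m\,.
\end{equation}
We put $M=2^\ell$ and $N=M^D$. In the constructions, all constants hidden by $O(\cdot)$ are absolute.

\begin{theorem}\label{theo:main}
There is a constant $c$ such that, given $I$, $\ell$, and $D$ satisfying \eqref{eq:par}, one can construct in deterministic time $N^{O(1)}$ a simple graph with $n$ nodes, $N\le n\le 2^{c\ell}N$, whose majority game has the following properties:
\begin{enumerate}
\item[(i)] if $I$ is satisfiable, then $\opt\le m^{cD}$;
\item[(ii)] if $I$ is unsatisfiable, then $\opt\ge n/2^{c\ell}$.
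\end{enumerate}
\end{theorem}

\begin{corollary}\label{coro:main}
Consider majority games on simple graphs with $n$ nodes, and fix $\eps>0$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:qp}, no polynomial-time algorithm approximates $\opt$ within $n/2^{(\log n)^{1/2+\eps}}$.
\item[(ii)] Under Assumption \ref{ass:sub}, there is $C=C(\delta)$ such that no polynomial-time algorithm approximates $\opt$ within $n/2^{C\sqrt{\log n\log\log n}}$.
\item[(iii)] Under Assumption \ref{ass:sub}, there is $C=C(\eps,\delta)$ such that no polynomial-time algorithm distinguishes $\opt\le n^\eps$ from $\opt\ge n/(\log n)^C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\lambda=\lceil\log m\rceil$. All choices below satisfy \eqref{eq:par} for large $m$. If $\ell=D\lambda$, then $m^{cD}\le2^{c\ell}$, so that any approximation within a factor smaller than $n/2^{2c\ell}$ decides $I$.

(i) Take $D=\lambda^a$ and $\ell=D\lambda$, for an integer $a$ with $(a+1)/(2a+1)<1/2+\eps$. The reduction takes quasi-polynomial time. Since $\log n\ge\lambda^{2a+1}$, we have $\ell=\lambda^{a+1}=o((\log n)^{1/2+\eps})$.

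(ii) Take $D=\lceil m^{\delta/3}\rceil$ and $\ell=D\lambda$. The reduction takes time $2^{O(m^\delta)}$. From $\log n\ge\ell D$ we get $\lambda=O(\delta^{-1}\log\log n)$ and $\ell\le\sqrt{\lambda\log n}$.

(iii) Take the same $D$ and $\ell=\lceil c/\eps\rceil\lambda$. The bounds on the running time and on $\lambda$ still hold. Moreover, $m^{cD}\le2^{\eps\ell D}\le n^\eps$, while $2^{c\ell}\le(\log n)^C$ for a suitable $C$.
\end{proof}

For constant $D$ and $\ell=D\lambda$, the reduction takes polynomial time and has gap at least $n^{1-2c/D}$. In particular, Theorem \ref{theo:main} contains the hardness part of \cite[Theorem 1]{CDF}.

We prove Theorem \ref{theo:main} in two steps. First, we turn $I$ into a monotone circuit with $M$ inputs. Then, we place a copy of this circuit on every line of a $D$-dimensional grid.

\subsection{A monotone circuit with a large gap}

A monotone circuit is an acyclic circuit of AND and OR gates, and its size is the number of its gates and wires. It \emph{accepts} a set of inputs if it outputs true when exactly those inputs are true. Put $\Omega=\{0,1\}^\ell$ and $\eta=1/(10m)$.

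\begin{proposition}\label{prop:circuit}
In time $2^{O(\ell)}$ one can construct a monotone circuit with input set $\Omega$ and size $2^{O(\ell)}$, all of whose gates have positive fan-in, such that:
\begin{enumerate}
\item[(i)] if $I$ is satisfiable, the circuit accepts a set of size $m^{O(1)}$;
\item[(ii)] if $I$ is unsatisfiable, every accepted set has size at least $(1-\eta)M$.
\end{enumerate}
\end{proposition}

The bound in (i) does not depend on $\ell$, and this is what will let us control the two sides of the gap separately. The proof uses two lemmas. Choose a prime $q$ with $m^4<q\le2m^4$ and a generator $\gamma$ of $\F_q^*$. Put $s=\lceil2\ell/\log m\rceil$ and $K=q^s$. By \eqref{eq:par} and $m\ge4$,
\begin{equation}\label{eq:sizes}
s\le m\,,\qquad 2^{2\ell}\le m^s\le2^{3\ell}\,,\qquad K\le m^{5s}\le2^{15\ell}\,.
\end{equation}
For a polynomial $f$ over $\F_q$ and $u$ in $\F_q$, define
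$$h_u(f)=\big(f(u),f(\gamma u),\dots,f(\gamma^{s-1}u)\big)\in\F_q^s\,.$$
The following argument is that of \cite{GR,GUV}.

\begin{lemma}\label{lemma:list}
If $\mc Y\subseteq\F_q^s$ and $|\mc Y|<m^s$, then at most $K$ polynomials $f$ of degree less than $m$ satisfy $h_u(f)\in\mc Y$ for all $u$ in $\F_q$.
\end{lemma}
\begin{proof}
By counting coefficients, some nonzero polynomial $Q$ in $s$ variables, of degree less than $m$ in each, vanishes on $\mc Y$. For $f$ as in the statement, the polynomial $Q(f(X),f(\gamma X),\dots,f(\gamma^{s-1}X))$ has degree less than $sm^2<q$ and vanishes on $\F_q$. Hence it is zero.

Let $\xi$ be a root of $X^{q-1}-\gamma$ in an extension field. Since $\xi^{q^j}=\gamma^j\xi$, the element $\xi$ has degree $q-1\ge m$ over $\F_q$, so that $f(\xi)$ determines $f$. Also, $f(\gamma^j\xi)=f(\xi)^{q^j}$. Thus $f(\xi)$ is a root of $Q(Z,Z^q,\dots,Z^{q^{s-1}})$. This polynomial has degree less than $q^s$, and it is nonzero by uniqueness of base-$q$ expansions.
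\end{proof}

\begin{lemma}\label{lemma:ext}
In time $2^{O(\ell)}$ one can construct nonempty sets $\Gamma(y)\subseteq\Omega$ of size $m^{O(1)}$, for $y$ in $\F_q^s$, with the following property. If $\mc X\subseteq\Omega$ and $|\mc X|<(1-\eta)M$, then
$$\mc Y(\mc X)=\{y\in\F_q^s:\ \Gamma(y)\subseteq\mc X\}$$
has fewer than $m^s$ elements.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.5]{GUV}, for all $k\le a$ and $\eta>0$ there is an explicit map $E:\{0,1\}^a\times\{0,1\}^b\to\{0,1\}^{\lceil k/2\rceil}$, with $b=O(\log a+\log(1/\eta))$, that is a $(k,\eta)$-extractor. This implies that, if $y$ is uniform on a set of at least $2^k$ strings and $e$ is uniform and independent of $y$, then $E(y,e)$ is within total variation distance $\eta$ of the uniform distribution.

Take $a=15\ell$ and $k=2\ell$. By \eqref{eq:sizes}, we can identify $\F_q^s$ with a subset of $\{0,1\}^a$. Let $\Gamma(y)=\{E(y,e):e\in\{0,1\}^b\}$. For $y$ in $\mc Y(\mc X)$, the output $E(y,e)$ always lies in $\mc X$, whose uniform measure is less than $1-\eta$. Therefore $|\mc Y(\mc X)|<2^{2\ell}\le m^s$.
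\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:circuit}]
We regard a word $x$ in $\{0,1\}^i$, with $0\le i\le m$, as an assignment to the first $i$ variables, and we put $f_x(X)=\sum_{j\le i}x_jX^{j-1}$. Words are examined by \emph{observers} of two kinds. Each observer $o$ has a state $y_o(x)$. Given the set $\mc X$ of true inputs, some states are \emph{allowed} at length $i$.
\begin{itemize}
\item Every $u$ in $\F_q$ is an observer, with state $h_u(f_x)$. A state is allowed if it belongs to $\mc Y(\mc X)$.
\item Every clause is an observer, whose state is $1$ if $x$ makes one of its literals true and $0$ otherwise. Both states are allowed for $i<m$, and only $1$ is allowed for $i=m$.
\end{itemize}
In both cases there are explicit maps $\tau_{o,i}$ with $y_o(xb)=\tau_{o,i}(y_o(x),b)$ for all words $x$ of length $i-1$ and all bits $b$. Let $\ok_i(o,y)$ indicate that $y$ is allowed for $o$ at length $i$. This is either a constant or the AND of the inputs in $\Gamma(y)$.

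Call a word \emph{admissible} if each of its nonempty prefixes, including the word itself, has an allowed state for every observer. An admissible word of length $m$ satisfies $I$. Call a word a \emph{candidate} if it extends an admissible word by one bit.

\emph{Construction.} Choose a prime $p$ with $2m^2K^2<p\le4m^2K^2$. For each $\alpha$ in $\F_p$ we build a subcircuit, in which a word $x$ is represented by its \emph{fingerprint} $f_x(\alpha)\in\F_p$. Its gates are indexed by fingerprints $z$, observers $o$, and states $y$. Let $\adm_0(z,o,y)$ be true exactly when $z=0$ and $y$ is the state of the empty word. For $1\le i\le m$, put
\begin{align*}
\cand_i(z,o,y)&=\ok_i(o,y)\wedge\bigvee_{(y',b):\ \tau_{o,i}(y',b)=y}\adm_{i-1}(z-b\alpha^{i-1},o,y')\,,\\
\pass_i(z)&=\bigwedge_o\bigvee_y\cand_i(z,o,y)\,,\\
\adm_i(z,o,y)&=\pass_i(z)\wedge\cand_i(z,o,y)\,.
\end{align*}
The subcircuit outputs $\bigvee_z\pass_m(z)$. The whole circuit accepts if all $p$ subcircuits output true, or if all inputs are true. Its size is $p^2Km^{O(1)}+O(M)=2^{O(\ell)}$, and $p$, $q$, and $\gamma$ can be found by exhaustive search. The circuit accepts $\Omega$ and rejects $\emptyset$. Thus we can eliminate all constants and obtain an equivalent circuit whose gates have positive fan-in.

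\emph{Proof of (i).} Let $x^*$ satisfy $I$. Let $\mc X$ be the union of the sets $\Gamma(h_u(f_x))$ over all $u$ in $\F_q$ and all prefixes $x$ of $x^*$. Then $|\mc X|=m^{O(1)}$ and $x^*$ is admissible. Fix any $\alpha$. By induction on $i\ge1$, the prefix $x$ of length $i$ makes $\cand_i(f_x(\alpha),o,y_o(x))$ true for every $o$. It therefore makes $\pass_i(f_x(\alpha))$ and all the gates $\adm_i(f_x(\alpha),o,y_o(x))$ true. Hence $\mc X$ is accepted.

\emph{Proof of (ii).} Suppose that $\mc X$ is accepted and $|\mc X|<(1-\eta)M$. By Lemmas \ref{lemma:list} and \ref{lemma:ext}, there are at most $K$ admissible words of each length, and hence at most $2K$ candidates of each length. Two distinct words of the same length have equal fingerprints for fewer than $m$ values of $\alpha$. Since $m\binom{2K}{2}m<p$, we can fix $\alpha$ such that distinct candidates of the same length always have distinct fingerprints.

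We claim that, in this subcircuit, $\adm_i(z,o,y)$ is true only if some admissible word of length $i$ has fingerprint $z$ and has state $y$ for $o$. This holds for $i=0$. Assume it for $i-1$. Then every true gate $\cand_i(z,o,y)$ is witnessed by a candidate of length $i$ with fingerprint $z$, whose state for $o$ is $y$ and is allowed. If $\pass_i(z)$ is true, every observer has such a witness. By the choice of $\alpha$, all these witnesses are the same word, which is therefore admissible. This proves the claim for $i$.

As $\mc X\ne\Omega$, some gate $\pass_m(z)$ of this subcircuit is true. The argument above gives an admissible word of length $m$, so that $I$ is satisfiable.
\end{proof}

\subsection{From the circuit to a threshold network}

In a game, the players that simulate gates can be controlled too, and controlling the output gate defeats a single circuit. The next construction limits what any one controlled player can achieve.

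\begin{proposition}\label{prop:network}
In time $N^{O(1)}$ one can construct a threshold network $\mc H$ with at most $2^{O(\ell)}N$ nodes and links and maximum degree $2^{O(\ell)}$, together with a set $\mc Z$ of $N$ pairwise nonadjacent nodes of degree one, called \emph{probes}, such that:
\begin{enumerate}
\item[(i)] if $I$ is satisfiable, then $\opt(\mc H)\le m^{O(D)}$;
\item[(ii)] if $I$ is unsatisfiable and $|\mc S|\le N/(20M)$, then at most $3N/20$ probes have their neighbor in $[\mc S\cup\mc Z]$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first build a directed network. It has a node for each of the $N$ \emph{points} of $\Omega^D$. A \emph{line} is a set of $M$ points obtained by fixing all coordinates but one, so there are $DN/M$ lines. For each line, take a copy of the gates of the circuit in Proposition \ref{prop:circuit}, with the points of the line as inputs, and add a wire from its output gate to every point of the line. Finally, add a wire from each point to a probe of its own. An AND gate has threshold equal to its fan-in, and all other nodes have threshold $1$. A node becomes active when the number of its incoming wires with active tail reaches its threshold.

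To obtain $\mc H$, replace each wire from $a$ to $b$ by three new nodes $e_1,e_2,e_3$, with thresholds $1,1,2$, and by the links $ae_1$, $ae_2$, $e_1e_3$, $e_2e_3$, $e_3b$. The old nodes keep their thresholds. The size and degree bounds follow from $D\le m\le M$. An active tail $a$ activates $e_1$, $e_2$, and $e_3$, so every activation of the directed network also occurs in $\mc H$.

(i) Let $\mc X$ be an accepted set of size $m^{O(1)}$, and control the points in $\mc X^D$. If $\Omega^{j-1}\times\mc X^{D-j+1}$ is active, the lines in direction $j$ activate $\Omega^j\times\mc X^{D-j}$. Hence all points become active. All gates, probes, and wire nodes then follow.

(ii) Replace each wire node in $\mc S$ by the tail of its wire, and call the result $\mc S'$. Let $\mc A$ be the final active set of the directed network started from $\mc S'\cup\mc Z$. Let $\mc A^+$ consist of $\mc A$ and of the nodes of all wires with tail in $\mc A$. The set $\mc A^+$ is closed in $\mc H$. Indeed, an old node outside $\mc A$ has one neighbor in $\mc A^+$ for each incoming wire with tail in $\mc A$, and no other. On a wire with tail outside $\mc A$, the nodes $e_1$ and $e_2$ have no neighbor in $\mc A^+$, and $e_3$ has at most one. Thus $[\mc S\cup\mc Z]\subseteq\mc A^+$, and it suffices to show that $\mc A$ contains at most $3N/20$ points.

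Run the directed process one node at a time. Charge each activated point outside $\mc S'$ to a line through it whose output gate is already active. Call a line \emph{corrupted} if one of its gates lies in $\mc S'$. The points in $\mc S'$ and those charged to corrupted lines number at most $M|\mc S'|\le N/20$ in total. When the output gate of an uncorrupted line becomes active, the active points of that line form an accepted set. By Proposition \ref{prop:circuit}(ii), at most $\eta M$ points remain to be charged to this line. The uncorrupted lines therefore account for at most $(DN/M)\eta M\le N/10$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Apply Lemma \ref{lemma:hub} to $\mc H$. The resulting graph has $N\le n\le2^{O(\ell)}N$ nodes. If $I$ is satisfiable, then $\opt\le m^{O(D)}+1$. Otherwise, Proposition \ref{prop:network}(ii) gives $\opt>N/(20M)\ge n/2^{O(\ell)}$.
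\end{proof}

\section{Optimal targeting on regular graphs}\label{sec:regular}

A change of action from $0$ to $1$ in the majority game never increases the number of links between the two actions. On a $\Delta$-regular graph, a control set $\mc S$ must therefore spread through cuts of at most $\Delta|\mc S|$ links, and the hub of Lemma \ref{lemma:hub} has no direct substitute. We show that a polynomial gap survives.

\begin{theorem}\label{theo:regular}
There is a constant $c$ such that, given $I$, $\ell$, and $D\ge c$ satisfying \eqref{eq:par}, one can construct in deterministic time $N^{O(1)}$ a simple $(2N+2)$-regular graph with $n\le2^{c\ell}N^3$ nodes, whose majority game has the following properties:
\begin{enumerate}
\item[(i)] if $I$ is satisfiable, then $\opt\le m^{cD}2^{c\ell}N$;
\item[(ii)] if $I$ is unsatisfiable, then $\opt\ge N^2/2^{c\ell}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{coro:regular}
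Consider majority games on simple regular graphs with $n$ nodes and unrestricted degree $\Delta$, and fix $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\opt$ within $n^{1/3-\eps}$, and none does so within $\Delta^{1-\eps}$.
\end{corollary}
\begin{proof}
Take $D$ constant and $\ell=D\lceil\log m\rceil$. The reduction takes polynomial time, and the ratio of the two bounds is at least $N/2^{3c\ell}=N^{1-3c/D}$. Since $n\le N^{3+c/D}$ and $\Delta=2N+2$, this ratio exceeds both factors when $D$ and $m$ are large enough.
\end{proof}

To prove Theorem \ref{theo:regular}, we arrange many copies of $\mc H$ in a ring, so that the cascade leaving one copy provides the bias for the next. Every node of $\mc H$ then needs many inactive neighbors. We spread these along a long \emph{tube}, so that controlling one of them affects a single node of that copy. Layers with a dyadic structure shield the two ends of the tube.

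\subsection{The construction}

Let $\mc H$ and $\mc Z$ be as in Proposition \ref{prop:network}, and let $\mc U$ be the set of nodes of $\mc H$ outside $\mc Z$. The symbols $d_v$ and $t_v$ refer to $\mc H$. For $c$ large enough, $D\ge c$ ensures that $d_v\le N$ for all $v$. Put $r=N+1$ and $J=\log N=\ell D$. The integers $0,\dots,N-1$ are called \emph{positions}. For $0\le j\le J$, they are partitioned into consecutive intervals of length $2^j$, called \emph{$j$-blocks}.

The graph consists of $2r$ identical \emph{modules} in cyclic order, and of additional nodes called \emph{anchors}. A module contains a copy of $\mc H$ and layers
$$\mc L_0,\ \mc L_1,\dots,\mc L_J,\quad \mc T_1,\dots,\mc T_h,\quad \mc R_J,\dots,\mc R_1,\ \mc R_0\,.$$
Each layer has $N$ nodes, indexed by the positions. The layer $\mc L_0$ is the set $\mc Z$ of probes, and all other layers are new. The layers $\mc L_J,\mc T_1,\dots,\mc T_h,\mc R_J$ form the \emph{tube}. The links are as follows.
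\begin{enumerate}
\item[(1)] The links of $\mc H$ are kept. The two nodes of $\mc R_0$ in each $1$-block are linked.
\item[(2)] For $1\le j\le J$, a node of $\mc L_{j-1}$ and a node of $\mc L_j$ are linked if they lie in the same $j$-block. The same rule applies to $\mc R_{j-1}$ and $\mc R_j$.
\item[(3)] Consecutive layers of the tube are completely joined.
\item[(4)] For $0\le j<J$, the layer $\mc R_j$ is joined to the layer $\mc L_j$ of the next module by a simple $(r-2^j)$-regular bipartite graph. This is possible because $0\le r-2^j\le N$.
\item[(5)] Every tube node has two more neighbors, its \emph{source} and its \emph{sink}. We use distinct nodes of $\mc T_1\cup\dots\cup\mc T_h$ for the following roles, with $h$ as small as possible.
\begin{itemize}
\item For each $0\le j<J$ and each position, $r-2^{j+1}$ tube nodes have as source the node of $\mc L_j$, and as sink the node of $\mc R_j$, at that position.
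\item For each $v$ in $\mc U$, there are $r-d_v+t_v$ tube nodes with source $v$. Of these, $r-d_v$ have as sink the copy of $v$ in the next module.
\end{itemize}
\item[(6)] All sources and sinks not yet specified are anchors. In addition, each $v$ in $\mc U$ is linked to $d_v-t_v$ anchors. We create one anchor for each such link of a module, and it serves the corresponding link in all $2r$ modules.
\end{enumerate}

The graph is simple. Anchors have degree $2r$, and tube nodes have degree $2N+2=2r$. For $j<J$, a node of $\mc L_j$ or $\mc R_j$ has degree
$$2^j+2^{j+1}+(r-2^j)+(r-2^{j+1})=2r\,,$$
where for $j=0$ the first term counts its link of type (1). A node $v$ in $\mc U$ has degree
$$d_v+(r-d_v+t_v)+(r-d_v)+(d_v-t_v)=2r\,.$$
Thus the graph is $(2N+2)$-regular. Fewer than $3N$ tube nodes of a module receive no role in (5), so there are at most $\sum_{v\in\mc U}d_v+6N\le2^{O(\ell)}N$ anchors. A module has $O(r(|\mc U|+JN))$ nodes, and $J\le m^2\le2^{2\ell}$. Hence $n\le2^{O(\ell)}N^3$.

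\subsection{Bounds on the optimum}

\begin{lemma}\label{lemma:yes}
If $I$ is satisfiable, then $\opt\le m^{O(D)}2^{O(\ell)}N$.
\end{lemma}
\begin{proof}
Call $\mc U\cup\mc L_0\cup\dots\cup\mc L_{J-1}$ the \emph{entrance} of a module. Control all anchors, the entrance of one module, and a smallest sufficient set of $\mc H$ in every module. By Proposition \ref{prop:network}(i), these nodes number at most $2^{O(\ell)}N+2r\,m^{O(D)}$.

Suppose that the entrance of a module is active. Its tube becomes active layer by layer, since each node sees the $N$ nodes of the preceding layer and its source, for a total of $r$. The layers $\mc R_{J-1},\dots,\mc R_0$ follow in this order, since a node of $\mc R_j$ sees $2^{j+1}$ active nodes of $\mc R_{j+1}$ and is the sink of $r-2^{j+1}$ tube nodes.

In the next module, a node $v$ of $\mc U$ now has $(r-d_v)+(d_v-t_v)=r-t_v$ active neighbors outside the copy of $\mc H$. A probe has $r-1$ such neighbors, and its threshold in $\mc H$ is $1$. Hence the whole copy of $\mc H$ becomes active. Then $\mc L_1,\dots,\mc L_{J-1}$ follow, since a node of $\mc L_j$ sees $2^j+(r-2^j)$ active nodes. So the next entrance is active, and we conclude by induction around the ring.
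\end{proof}

\begin{lemma}\label{lemma:no}
If $I$ is unsatisfiable, then every sufficient control set contains more than $\sigma=N/(60M)$ nodes of each module.
\end{lemma}
\begin{proof}
Suppose that $\mc S$ contains at most $\sigma$ nodes of some module. Inside that module we find a nonempty set $\mc C$, disjoint from $\mc S$, each of whose nodes has more than $r$ neighbors in $\mc C$. This is a cohesive set in the sense of \cite{Morris}. None of its nodes can be the first of $\mc C$ to become active, so $\mc S$ is not sufficient.

Call a node of the module \emph{faulty} if it lies in $\mc S$, or if it is the source or the sink of a tube node of this module that lies in $\mc S$. There are at most $3\sigma=N/(20M)$ faulty nodes. A tube node is faulty only if it lies in $\mc S$. Let $\mc A$ be the closure in $\mc H$ of the probes and the faulty nodes of $\mc H$.

Call a position \emph{bad} if one of the layers $\mc L_j$, $\mc R_j$, with $0\le j\le J$, has a faulty node there, or if the probe at that position has its $\mc H$-neighbor in $\mc A$. By Proposition \ref{prop:network}(ii), the number of bad positions is at most
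$$\frac{N}{20M}+\frac{3N}{20}<\frac N5\,.$$
A block is \emph{light} if less than one fifth of its positions are bad. It is \emph{safe} if it and all blocks containing it are light. Then the $J$-block is safe, every block containing a safe block is safe, and every safe block of length at least two has a safe half.

Let $\mc C$ consist of $\mc U\setminus\mc A$, of all non-faulty tube nodes, and, for each $j<J$, of the non-faulty nodes of $\mc L_j\cup\mc R_j$ whose $j$-block is safe. This set is nonempty and contains no faulty node. We count neighbors in $\mc C$ in four cases.

\emph{A node $v$ in $\mc U\setminus\mc A$.} As $v$ is not faulty, all $r-d_v+t_v$ tube nodes with source $v$ are in $\mc C$. As $\mc A$ is closed in $\mc H$ and contains $\mc Z$, at least $d_v-t_v+1$ neighbors of $v$ lie in $\mc U\setminus\mc A$. The total is at least $r+1$.

\emph{A node of $\mc C$ in $\mc L_0$ or $\mc R_0$.} Its $r-2$ neighbors of type (5) are in $\mc C$. Its $1$-block is safe and has two positions, so neither position is bad and both halves are safe. Hence its two neighbors of type (2) are in $\mc C$. So is its neighbor of type (1), which is either a node of $\mc U\setminus\mc A$ or the other node of $\mc R_0$ in this block. The total is $r+1$.

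\emph{A node of $\mc C$ in $\mc L_j$ or $\mc R_j$, with $1\le j<J$.} Its $r-2^{j+1}$ neighbors of type (5) are in $\mc C$. Its $(j+1)$-block is safe, which gives more than $\frac45\,2^{j+1}$ neighbors in $\mc C$ in the layer of index $j+1$. Its $j$-block has a safe half, which gives more than $\frac45\,2^{j-1}$ neighbors in $\mc C$ in the layer of index $j-1$. Since
$$\tfrac45\left(2^{j+1}+2^{j-1}\right)=2^{j+1}\,,$$
the total exceeds $r$.

\emph{A tube node.} A node of $\mc T_1\cup\dots\cup\mc T_h$ has at least $2N-\sigma$ neighbors in $\mc C$. A node of $\mc L_J$ or $\mc R_J$ has at least $N-\sigma$ of them in the adjacent tube layer, and more than $\frac45\cdot\frac N2$ in a safe half of the layer of index $J-1$. Since $N\ge4$ and $\sigma\le N/60$, both totals exceed $N+1=r$.
\end{proof}

Lemma \ref{lemma:yes} gives part (i) of Theorem \ref{theo:regular}. If $I$ is unsatisfiable, Lemma \ref{lemma:no} gives $\opt>2r\sigma>N^2/(30M)$, which is part (ii). This completes the proof of Theorem \ref{theo:regular}.

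\begin{remark}
The reductions are deterministic, and sufficiency can be checked in polynomial time. Thus the corollaries extend to randomized algorithms under the randomized versions of their assumptions. In particular, unless $\mathrm{NP}=\mathrm{RP}$, polynomially many steps of the Markov chain in \cite[Section 5]{CDF} cannot yield an $n^{1/3-\eps}$-approximation with probability at least $1/2$ on all regular graphs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have strengthened the NP-hardness of optimal targeting in the majority game in two ways. On general simple graphs, Assumption \ref{ass:qp} excludes polynomial-time approximation within $n/2^{(\log n)^{1/2+\eps}}$. On regular graphs of unrestricted degree, $\mathrm P\ne\mathrm{NP}$ excludes polynomial-time approximation within $n^{1/3-\eps}$.

We do not know whether either factor is optimal. On general graphs, the standard partitioning argument gives the factor $O(n/\log n)$: split the players into $\lceil\log n\rceil$ groups of nearly equal size, and return the smallest union of groups that is sufficient. Only the $n^{o(1)}$ correction is therefore undetermined. On $\Delta$-regular graphs we have $\opt\ge\Delta/2$, so the better of the set found in \cite{FK} and the set of all players is within $\tilde O(\min\{\opt^2,n/\opt\})\le\tilde O(n^{2/3})$ of the optimum. Unless $\mathrm P=\mathrm{NP}$, the best exponent on regular graphs thus lies between $1/3$ and $2/3$. Our constructions use growing degrees and give no bound for majority games of bounded degree.

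\end{document}
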